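\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\SR}{\mathrm{SR}}
\DeclareMathOperator{\sgn}{sgn}

\title{Multivalid Coverage of Individual Sequences:\\ The Exponent Depends on the Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ramalingam, Kiyani and Roth showed that low swap regret on the pinball loss yields threshold calibrated and multivalid coverage, provided that the scores are smoothly distributed on every level set of the learner's predictions. What coverage is attainable if only the histogram of the scores is smooth? We show that a polynomial rate is attainable, but that its exponent must decay with the number of groups. We construct $k$ fixed groups with values in $[1/2,1]$ for which, on $T$ evenly spaced scores, every sequence of thresholds has multivalid error at least $T^{-O(k^{-1/3})}$ for large $T$, even if it is chosen in hindsight. Conversely, we give an online algorithm with error $T^{-\Omega(1/k)}$ on every sequence with a smooth histogram, including deterministic and adversarially ordered ones. Binary groups behave differently: a polynomial rate is possible with $o(\log T)$ of them and impossible with $\omega(\log T)$.
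\end{abstract}

\section{Introduction}

A conformal predictor turns a non-conformity score $f$ into a prediction set $\{y: f(x,y)\le\hat\tau\}$ by picking a threshold $\hat\tau$. In the online problem the learner picks $\hat\tau_t$ in each of $T$ rounds, and the label is covered when its score $\tau_t$ is at most $\hat\tau_t$. One can cover about a $q$ fraction of the rounds of any sequence \cite{GC}, and can do so within each of $k$ overlapping groups \cite{RKY,AJT}. A learner can meet these requirements, however, by switching between the empty set and the full set. \emph{Threshold calibrated} coverage rules this out by asking for rate $q$ among the rounds that share a threshold. \emph{Multivalid} coverage asks for the same within every group.

These stronger guarantees need an assumption, since on a constant sequence each threshold covers always or never. The usual assumption is that every score is drawn from a smooth distribution, conditionally on the past and the context \cite{Gupta,Bastani}. With bounded conditional densities, the error can be made $\tilde O(T^{-1/3})$, with logarithmic dependence on $k$ \cite{Hu}. Ramalingam, Kiyani and Roth \cite{RKY} instead make an assumption about the realized scores. Suppose that the thresholds lie on a grid of width $1/n$ and have swap regret $\gamma$ in every binary group. Suppose also that, for each group $G$ and threshold $v$, the scores of the $T_{G,v}$ rounds in $G$ with threshold $v$ put mass between $\alpha$ and $\rho$ on every interval of length $1/r$. Their Theorems 3.2 and 3.4 bound the coverage error on those rounds by
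\begin{equation}\label{eq:rky}
\frac{\rho}{2}+\frac{\rho r}{n}+\sqrt{\frac{2\gamma}{T_{G,v}\,\alpha r}}.
\end{equation}
This too leads to a polynomial rate whose exponent does not depend on $k$.

Neither assumption is a property of the data alone. The first excludes every deterministic sequence. The second depends on how the learner sorts the rounds into level sets, and it fails whenever the learner tracks the scores closely. The natural improvement would be to assume only that the \emph{histogram} of the scores is smooth, overall or within each group. This raises three questions:
\begin{enumerate}
\item Can threshold calibrated coverage be obtained online on every sequence with a smooth histogram? Can the term $\rho$ in \eqref{eq:rky} be kept?
\item Can multivalid coverage be obtained with an exponent that does not depend on $k$?
\item Does it matter whether the groups are binary or real valued?
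\end{enumerate}

\subsection{Our Results}

\subsubsection{Limits on Coverage}

\paragraph{Real Valued Groups} Our main result answers the second question negatively. For every large $k$ we construct $k$ groups with values in $[1/2,1]$ such that, for every $T$, every choice of thresholds on the scores $t/(T+1)$ has multivalid error
\[
\Omega\big(k^{-1/3}\,T^{-Ck^{-1/3}}\big),
\]
where $C$ is an absolute constant (Theorem \ref{thm:real}). So $O(\epsilon^{-3})$ groups force error $\Omega(\epsilon T^{-\epsilon})$. The histogram of every group is within a factor of two of uniform. The bound holds for thresholds chosen in hindsight, and also for i.i.d.\ uniform scores. Hence no notion of regret and no algorithm can recover a fixed exponent from smooth histograms. The proof rests on a bounded kernel of \emph{finite rank} that has the sign of $v-x$ and magnitude at least $|v-x|^{\epsilon}$.

\paragraph{Binary Groups} With binary groups, $O(\epsilon^{-2}\log T+\epsilon^{-3})$ groups force the same error (Theorem \ref{thm:binary}). No polynomial rate is therefore possible once $k/\log T\to\infty$.

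\paragraph{A Single Group} Even with one group, and however large $T$ is, an online algorithm cannot keep the term $\rho$ in \eqref{eq:rky}. It must pay $\tilde\Omega(\rho^{\log_3 2})$, where $\log_3 2\approx0.63$ (Theorem \ref{thm:single}).

\subsubsection{Coverage Guarantees for Smooth Sequences}

Each of these bounds has a counterpart (Theorem \ref{thm:upper}). Suppose the histogram has bounded density at resolution $1/r$, and let $R=\min\{r,T\}$. For an absolute constant $c>0$, we give online algorithms with error $O(R^{-c/(k+1)})$ for real valued groups and $O(2^kR^{-c})$ for binary groups. They also have polynomially small swap regret. To our knowledge these are the first threshold calibrated guarantees, even without groups, whose only hypothesis concerns the histogram of the scores.

Together the results show that the optimal exponent for $k$ real valued groups is $k^{-\Theta(1)}$, and that for binary groups polynomial rates end at order $\log T$ groups. We do not determine the exponent exactly: it lies between order $1/k$ and order $k^{-1/3}$. We also leave open whether a polynomial rate is possible for $A\log T$ binary groups when $A$ is a large constant. No constants are optimized.

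\subsection{Additional Related Work}

Gupta et al.\ \cite{Gupta} and Bastani et al.\ \cite{Bastani} gave the first online multivalid algorithms and noted that point masses are an obstruction. They condition on a bucket of thresholds, and observe that smoothness can be enforced by adding noise to the scores. Both devices condition on less than the threshold that defines the prediction set. We follow \cite{RKY} and condition on that threshold exactly; our lower bounds do not apply to the coarser notions. Other work on quantile multicalibration assumes Lipschitz conditional distributions \cite{Jung,Garg,Hu}. Hu et al.\ \cite{Hu} also show that swap regret does not control quantile calibration in general. Group conditional coverage without calibration needs no smoothness \cite{RKY,AJT,Bharti}.

The closest lower bounds are those of Collina, Lu, Noarov and Roth, for online mean multicalibration \cite{CLNRa} and for batch multicalibration of a class of properties that includes smooth quantiles \cite{CLNRb}. They have exponent $1/3$. Like ours, they use a small family of groups to force multicalibrated predictions to be accurate, but their families grow with the horizon. Our Lemma \ref{lem:base} is a form of the known $O(\log^3N)$ bound on the approximate rank of the $N\times N$ greater-than matrix (see \cite{ALSV}). The step that makes the rank independent of the horizon is modeled on Assouad's embedding \cite{Assouad}, the Lyons--Victoir lift of a H\"older path \cite{LV}, and vertical curves in the Heisenberg group \cite{AY}.

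Our algorithm combines the response-based approachability of Bernstein and Shimkin \cite{BS} with the sign preservation game. Qiao and Valiant \cite{QV} introduced this game for mean calibration. Dagan et al.\ \cite{Dagan} proved the upper bound that we use, and Dai and Fishelson \cite{DF} give an explicit exponent. The idea of repairing old errors before consulting the game is from \cite{Dagan}, as is the random ordering in Section \ref{sec:single}.

\section{Definitions}

Fix a target $q\in(0,1)$ and put $q_*=\min\{q,1-q\}$. A \emph{group} is a function $G_i:\mathcal X\to[0,1]$. It is \emph{binary} if its values are $0$ and $1$. There are $k$ groups, and round $t\in[T]$ goes as follows.
\begin{enumerate}
\item Having seen the earlier rounds, the adversary fixes a context $x_t$ and a score $\tau_t\in(0,1]$.
\item The learner sees $x_t$, and hence $g_t=(G_1(x_t),\dots,G_k(x_t))$. It picks $\hat\tau_t\in[0,1]$, possibly at random.
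\item The score $\tau_t$ is revealed.
\end{enumerate}

\subsection{Coverage}

\begin{definition}[Multivalid error]
The excess coverage of group $i$ at threshold $v$ and the multivalid error are
\[
E_i(v)=\sum_{t:\hat\tau_t=v}g_{t,i}\big(\one[\tau_t\le v]-q\big),\qquad
\MV=\max_i\frac1T\sum_v|E_i(v)|.
\]
\end{definition}

With the single group $G_1\equiv1$ this is the threshold calibration error. In \cite{RKY} the error is the largest deviation from $q$ of the coverage rate of a pair $(i,v)$. That quantity is at least $\MV$, so our lower bounds apply to it. Our upper bounds concern $\MV$, which weights each pair by its size.

\subsection{Regret and Smoothness}

The pinball loss is $p_q(v,\tau)=(\one[\tau\le v]-q)(v-\tau)$. On $[0,1]^2$ it takes values in $[0,1]$ and is $1$-Lipschitz in each argument. Its expectation over $\tau$ is minimized at any $q$-quantile.

\begin{definition}[Swap regret]
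The average group conditional swap regret is
\[
\SR=\max_i\sup_{\phi:[0,1]\to[0,1]}\frac1T\sum_t g_{t,i}\big(p_q(\hat\tau_t,\tau_t)-p_q(\phi(\hat\tau_t),\tau_t)\big).
\]
\end{definition}

\begin{definition}[Smooth sequence]
For $\kappa,r\ge1$, the scores are \emph{$(\kappa,r)$-smooth} if every interval of length $\ell\ge1/r$ contains at most $\kappa\ell T$ of them.
\end{definition}

Up to a factor of two, this is the upper half of the condition in \cite{RKY} with $\rho=\kappa/r$, imposed once on the whole sequence. Our algorithms need nothing else. Our hard instances satisfy both halves of that condition within every group, with $\alpha$ and $\rho$ of order $1/r$.

On smooth sequences, swap regret by itself says nothing about coverage.

\begin{example}\label{ex:grid}
The scores $\tau_t=t/(T+1)$ are $(3,T)$-smooth. Let $\hat\tau_t$ be the largest multiple of $1/n$ strictly below $\tau_t$. Every round has loss at most $1/n$, so $\SR\le1/n$ for any groups. No round is covered.
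\end{example}

\section{Lower Bounds Through Low Rank Kernels}

We now equip the scores of Example \ref{ex:grid} with groups that defeat every sequence of thresholds. The plan is to find, for each threshold, a combination of the groups that separates the covered rounds from the others.

\begin{lemma}\label{lem:test}
Fix the contexts and scores. Let $w_1,\dots,w_k:[0,1]\to\mathbb R$ satisfy $\sum_i\|w_i\|_\infty\le\Lambda$, and let $\gamma_1,\dots,\gamma_T\ge0$. Suppose that $\sum_i g_{t,i}w_i(v)$ is at least $\gamma_t$ whenever $\tau_t\le v$, and at most $-\gamma_t$ whenever $\tau_t>v$. Then every sequence of thresholds has
\[
\MV\ge\frac{q_*}{\Lambda T}\sum_t\gamma_t.
\]
\end{lemma}

\begin{proof}
In each term of the second sum below, the two factors have the same sign. Thus
\[
q_*\sum_t\gamma_t\le\sum_t\Big(\sum_i g_{t,i}w_i(\hat\tau_t)\Big)\big(\one[\tau_t\le\hat\tau_t]-q\big)
=\sum_i\sum_v w_i(v)E_i(v)\le\Lambda T\cdot\MV.\qedhere
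\]
\end{proof}

When $\tau_t=x_t$, the two groups $1$ and $x$ give the separating kernel $v-x$, and the sum in this proof is the pinball loss. But this kernel is only of order $1/T$ next to a threshold. We need one that leaves zero much faster. We start on a finite set; the proof of the next lemma is in the appendix.

\begin{lemma}\label{lem:base}
Let $L\ge1$ be an integer, $B=2^L$ and $d=300L^3$. For $a,b\in\{0,\dots,B-1\}$ there are vectors $\xi(a)\in\{0,1\}^d$ and $\omega(b)\in[-4L/d,4L/d]^d$ such that $K_0(a,b)=\langle\xi(a),\omega(b)\rangle$ satisfies
\[
K_0(a,a)=0\qquad\text{and}\qquad|K_0(a,b)-\sgn(b-a)|\le\tfrac12.
\]
\end{lemma}

Two real numbers can be compared by applying $K_0$ to their base $B$ digits, but this spends $d$ new groups on each digit. We instead store all the digits in the same $d$ groups. Different digits then interfere. The point of the next proof is that two more groups cancel all interference from the digits on which the two numbers agree.

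\begin{lemma}\label{lem:lift}
Let $L\ge1$ be an integer and $k=300L^3+2$. There are $k$ pairs of functions $G_i:[0,1)\to[\frac12,1]$ and $w_i:[0,1)\to\mathbb R$, with $\sum_i\|w_i\|_\infty\le32L$, such that $K(x,v)=\sum_iG_i(x)w_i(v)$ satisfies
\[
\sgn(v-x)\,K(x,v)\ge\tfrac14|v-x|^{10/L}\qquad\text{for all }x,v\in[0,1).
\]
\end{lemma}

\begin{proof}
Take $\xi,\omega,K_0$ from Lemma \ref{lem:base} and let $\lambda=1/32$. We will use $|K_0|\le3/2$ and
\begin{equation}\label{eq:tail}
\sum_{i,j\ge0,\ (i,j)\ne(0,0)}\lambda^{i+j}=(32/31)^2-1<1/15.
\end{equation}
Let $a_0,a_1,\dots$ and $b_0,b_1,\dots$ be the base $B$ digits of $x$ and $v$, in the expansions that do not end in repeated $B-1$. Define
\begin{align*}
X(x)&=\sum_i\lambda^i\xi(a_i), & z(x)&=\sum_{j<i}\lambda^{i+j}K_0(a_i,a_j),\\
W(v)&=\sum_j\lambda^j\omega(b_j), & y(v)&=\sum_{i<j}\lambda^{i+j}K_0(b_i,b_j),
\end{align*}
and put $K(x,v)=\langle X(x),W(v)\rangle-z(x)-y(v)$. Expanding the inner product gives
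\begin{align*}
K(x,v)=\sum_i\lambda^{2i}K_0(a_i,b_i)
&+\sum_{j<i}\lambda^{i+j}\big(K_0(a_i,b_j)-K_0(a_i,a_j)\big)\\
&+\sum_{i<j}\lambda^{i+j}\big(K_0(a_i,b_j)-K_0(b_i,b_j)\big).
\end{align*}

Suppose $x\ne v$, and let $p$ be the first index with $a_p\ne b_p$. Every term with an index below $p$ vanishes. In the first sum this is because $K_0(a,a)=0$, in the second because $b_j=a_j$, and in the third because $a_i=b_i$. The term $i=p$ of the first sum has the sign of $v-x$ and magnitude at least $\lambda^{2p}/2$. By \eqref{eq:tail}, the remaining terms have total magnitude at most $3\lambda^{2p}/15$. Since $|v-x|\le2^{-Lp}$,
\[
\sgn(v-x)K(x,v)\ge\tfrac14\lambda^{2p}=\tfrac14\,2^{-10p}\ge\tfrac14|v-x|^{10/L}.
\]

It remains to write $K$ in terms of groups. The coordinates of $X$ and $W$ satisfy $0\le X_l\le32/31$ and $|W_l|\le5L/d$, and \eqref{eq:tail} gives $|z|,|y|\le1/10$. Set
\begin{align*}
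G_l&=\tfrac12+\tfrac14X_l, & w_l&=4W_l\qquad(l\in[d]),\\
G_{d+1}&=\tfrac34+z, & w_{d+1}&=-1,\\
G_{d+2}&=1, & w_{d+2}&=\tfrac34-y-2\textstyle\sum_lW_l.
\end{align*}
These groups take values in $[\frac12,1]$ and satisfy $\sum_iG_iw_i=K$. Finally, $\sum_i\|w_i\|_\infty\le20L+1+(1+10L)\le32L$.
\end{proof}

\begin{theorem}\label{thm:real}
Let $L\ge1$ be an integer, and take the $300L^3+2$ groups of Lemma \ref{lem:lift}. For every $T$:
\begin{enumerate}
\item If $x_t=\tau_t=t/(T+1)$, then every sequence of thresholds has
\[
\MV\ge\frac{q_*}{128L}\,(4T)^{-10/L}.
\]
\item If $x_t=\tau_t$ are i.i.d.\ uniform on $(0,1)$, then thresholds chosen in any way, even with knowledge of the whole sample, have
\[
\E[\MV]\ge\frac{q_*}{256L}\,(8T)^{-10/L}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases the scores are distinct (almost surely) and cut $[0,1]$ into $T+1$ gaps. Let $\Delta_t$ be the length of the shorter gap adjacent to $\tau_t$. For a threshold $v$, let $v'$ be the gap midpoint that covers the same scores as $v$. Then $|v'-\tau_t|\ge\Delta_t/2$ for all $t$. By Lemma \ref{lem:lift}, the functions $v\mapsto w_i(v')$ satisfy Lemma \ref{lem:test} with $\Lambda=32L$ and $\gamma_t=\frac14(\Delta_t/2)^{10/L}$. Hence
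\[
\MV\ge\frac{q_*}{128L}\cdot\frac1T\sum_t(\Delta_t/2)^{10/L}.
\]
In the first case $\Delta_t=1/(T+1)\ge1/(2T)$. In the second, a union bound over the other scores and the two endpoints gives $\Pr[\Delta_t<1/(4T)]\le1/2$.
\end{proof}

For $k\ge302$, take the largest $L$ with $300L^3+2\le k$ and repeat groups as needed. This gives the bound stated in the introduction. For binary groups we give each digit its own groups.

\begin{theorem}\label{thm:binary}
Let $L,T\ge1$ be integers, $x_t=t$ and $\tau_t=t/(T+1)$. There are at most $600L^2(L+\log_2(3T))+1$ binary groups, each containing all even rounds or all odd rounds, for which every sequence of thresholds has
\[
\MV\ge\frac{q_*}{60L}\,(3T)^{-3/L}.
\]
\end{theorem}

\begin{proof}
Give round $t$ the label $a=2t-1$, and give a threshold that covers exactly $u$ scores the label $b=2u$. Then $a\ne b$, and the threshold covers the round exactly when $a<b$. Write the labels with $D=\lceil\log_2(3T)/L\rceil$ digits in base $B=2^L$, most significant first, and put
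\[
K(a,b)=\sum_{j=0}^{D-1}8^{-j}K_0(a_j,b_j).
\]
If the labels first differ at digit $p$, then
\[
\sgn(b-a)K(a,b)\ge8^{-p}\big(\tfrac12-\tfrac32\cdot\tfrac17\big)\ge\tfrac14\,8^{-(D-1)}\ge\tfrac14(3T)^{-3/L}.
\]
This kernel is a combination of the $dD$ binary groups $\xi_l(a_j)$, with coefficient functions whose sup norms sum to at most $\frac87\cdot4L\le5L$. Replace each such group $G$ by $G'=G\cup\{\text{even rounds}\}$ and $G''=G\cup\{\text{odd rounds}\}$, and add the group of all rounds. There are now $2dD+1$ groups. As functions, $G=G'+G''-1$, so Lemma \ref{lem:test} applies with $\Lambda=15L$.
\end{proof}

\section{Coverage Guarantees Through Sign Preservation}

\begin{theorem}\label{thm:upper}
There are absolute constants $c,C>0$ with the following property. Fix $k,T,r\ge1$ and let $R=\min\{r,T\}$. There are online algorithms for real valued and for binary groups such that, against any adversary whose scores are always $(\kappa,r)$-smooth,
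\[
\E[\MV]\le C\kappa R^{-c/(k+1)}\qquad\text{and}\qquad\E[\MV]\le C\kappa\,2^kR^{-c}
\]
respectively. Both have $\E[\SR]\le C\sqrt k\,R^{-1/8}$, and neither needs to know $\kappa$.
\end{theorem}

We first reduce to a problem in which the learner is shown a distribution for the score before it predicts. These distributions may be point masses, so predicting their quantiles does not suffice. We then make the errors of different rounds cancel.

Let $m=\lfloor R^{1/8}\rfloor$ and $n=m^2$. The score $\tau_t$ lies in \emph{cell} $b_t=\lceil n\tau_t\rceil\in[n]$. In this section $v\in\{0,\dots,n\}$ stands for the threshold $v/n$, which covers $\tau_t$ exactly when $b_t\le v$. We write $e_v,e_b$ for standard basis vectors and set $g_{t,0}=1$. Matrix norms are entrywise.

A \emph{response rule} receives, in each round, $g_t$ and a distribution $P_t$ on $[n]$. It returns a threshold $u_t\in\{0,\dots,n\}$ and may remember earlier rounds.

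\paragraph{Algorithm 1 (simulating a response rule).}
Start with zero matrices $Y_0,\dots,Y_k$, whose rows are thresholds and whose columns are cells. In round $t$:
\begin{enumerate}
\item Put $A_t=\sum_{i=0}^kg_{t,i}Y_i$. Find a saddle point $(\mu_t,P_t)$ of $\min_\mu\max_P\mu^\top A_tP$ over pairs of probability vectors.
\item Draw $v_t\sim\mu_t$ and predict $v_t/n$. Pass $(g_t,P_t)$ to the response rule and obtain $u_t$.
\item After seeing $b_t$, add $g_{t,i}\big(e_{v_t}e_{b_t}^\top-e_{u_t}P_t^\top\big)$ to each $Y_i$.
\end{enumerate}

Thus $Y_i$ is the difference between two joint histograms of thresholds and cells in group $i$: the real one, and the one seen by the response rule. The argument of \cite{BS}, repeated in the appendix, shows that it stays small.

\begin{lemma}\label{lem:sim}
For every response rule and adversary, Algorithm 1 ends with
\[
\E\max_{0\le i\le k}\|Y_i\|_1\le2n\sqrt{(k+1)T}.
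\]
\end{lemma}

Our response rule uses the \emph{sign preservation game with reuse}. It is played for at most $s$ moves on a row of $s$ positions, which start empty. In a move, the pointer either ends the game or selects an empty position $a$. The labeler may then erase any $-$ signs to the left of $a$ and any $+$ signs to the right of $a$, and must write $+$ or $-$ at $a$.

\begin{theorem}[{\cite[Theorem 1.3]{Dagan}}]\label{thm:spr}
There are constants $\epsilon_0\in(0,1)$ and $C_0$ such that, for every $s$, the labeler has a deterministic strategy that leaves at most $C_0s^{1-\epsilon_0}$ signs when the game ends.
\end{theorem}

Given $P_t$, let $d_t(v)=P_t(\{b:b\le v\})-q$, and let the \emph{quantile cell} $a_t$ be the least $a$ with $d_t(a)\ge0$. Then $|d_t|<1$, and $d_t(v)\ge0$ exactly when $v\ge a_t$. Both $|d_t(a_t)|$ and $|d_t(a_t-1)|$ are at most $P_t(a_t)$.

Split the cells into $m$ blocks of $m$ consecutive cells. The next rule serves at most $H$ rounds whose quantile cells lie in one block. Number the cells of that block $1,\dots,m$ and the thresholds that border them $0,\dots,m$.

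\paragraph{Algorithm 2 (responding within a block).}
Fix $s\ge m$ and put $M=1+H/s$. Start with $D(0)=\dots=D(m)=0$ and an empty game. In a round with quantile cell $a$, choose $u_t$ by the first case that applies, and then add $d_t(u_t)$ to $D(u_t)$.
\begin{enumerate}
\item If some $v\ge a$ has $D(v)<-1$, or some $v<a$ has $D(v)>1$, choose such a $v$.
\item If $D(a)<M$, choose $a$. Failing that, if $D(a-1)>-M$, choose $a-1$.
\item If position $a$ is empty, point at it and let the labeler of Theorem \ref{thm:spr} move. Choose $a$ if position $a$ holds $-$, and $a-1$ if it holds $+$.
\end{enumerate}

\begin{lemma}\label{lem:rule}
Algorithm 2 makes at most $s$ moves in the game. When it stops, there is a set $S$ of at most $C_0s^{1-\epsilon_0}$ cells such that
\[
\sum_v|D(v)|\le2m(M+1)+\sum_tP_t(S),
\]
where $t$ ranges over the rounds that it served.
\end{lemma}

\begin{proof}
Define the two \emph{loads} of cell $a$ by $\ell_-(a)=\max\{D(a),0\}$ and $\ell_+(a)=\max\{-D(a-1),0\}$. Case 1 moves an entry of $D$ towards zero without changing its sign. So a load of $a$ increases only in case 2 or 3 of a round with $a_t=a$. Such a round increases at most one load, by at most $P_t(a)\le1$. For the same reason $D(0)\le0\le D(m)$. Therefore
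\begin{equation}\label{eq:loads}
\sum_v|D(v)|=\sum_a\big(\ell_-(a)+\ell_+(a)\big),\qquad \ell_-(a)+\ell_+(a)\le\sum_tP_t(a).
\end{equation}

\emph{If the sign $\sigma$ is erased from $a$, then $\ell_\sigma(a)\le1$ at that time.} An erasure happens in a round $t$ in which case 1 does not apply. If $\sigma=-$, then $a<a_t$, so $D(a)\le1$. If $\sigma=+$, then $a-1\ge a_t$, so $D(a-1)\ge-1$.

\emph{There are at most $s$ moves.} When the rule points at $a$, both loads of $a$ are at least $M$. One of them was at most $1$ at the last erasure from $a$, or at the start if there has been none. So at least $M-1=H/s$ rounds with $a_t=a$ occurred in between. These sets of rounds are disjoint for different moves, and there are at most $H$ rounds.

\emph{If $\ell_\sigma(a)>M+1$ at the end, then position $a$ is occupied.} Consider the last round that increased this load. Case 2 leaves the load that it increases below $M+1$. So that round used case 3, and position $a$ held $\sigma$. The load has exceeded $1$ ever since, so the sign has not been erased.

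Let $S$ be the set of occupied positions at the end. Theorem \ref{thm:spr} bounds its size. A cell outside $S$ has total load at most $2(M+1)$, and \eqref{eq:loads} accounts for the cells in $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix a set $Z\subseteq[0,1]^k$ of $J$ points such that every possible $g_t$ is within $\delta$, in the sup norm, of some $z_t\in Z$. Put $H=\lceil T/m\rceil\le2T/m$ and $s=\lceil m^{1+\epsilon_0/2}\rceil$.

Run Algorithm 1 with the following response rule. For each pair of a point of $Z$ and a block, keep a copy of Algorithm 2, and replace it by a fresh copy after it has served $H$ rounds. Round $t$ is served by the copy for $z_t$ and the block of $a_t$. The number of copies used is at most $Jm+T/H\le2Jm$.

Let $\tilde E_i(v)=\sum_{t:u_t=v}g_{t,i}d_t(v)$. By the definition of $Y_i$,
\[
E_i(v/n)-\tilde E_i(v)=\sum_bY_i(v,b)\big(\one[b\le v]-q\big),
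\]
so $\sum_v|E_i(v/n)|\le\sum_v|\tilde E_i(v)|+\|Y_i\|_1$. Replacing $g_t$ by $z_t$ changes $\sum_v|\tilde E_i(v)|$ by at most $\delta T$. It turns $\tilde E_i$ into a combination of the vectors $D$ of the copies, with coefficients in $[0,1]$. Let $S^*\subseteq[n]$ be the union of their sets $S$. Lemma \ref{lem:rule} gives
\[
\sum_v|\tilde E_i(v)|\le\delta T+4Jm^2(2+H/s)+\sum_{t=1}^TP_t(S^*).
\]

Smoothness is used only for the last term. Since $n\le r$, each cell contains at most $\kappa T/n$ scores, and so
\[
\sum_{t=1}^TP_t(S^*)\le|\{t:b_t\in S^*\}|+\|Y_0\|_1\le\frac{\kappa T|S^*|}{m^2}+\|Y_0\|_1.
\]
Here $|S^*|\le2Jm\cdot C_0s^{1-\epsilon_0}\le4C_0Jm^{2-\epsilon_0/2}$. Combining these bounds,
\[
\MV\le\delta+\frac{8Jm^2}{T}+(8+4C_0\kappa)Jm^{-\epsilon_0/2}+\frac2T\max_i\|Y_i\|_1.
\]
Set $c=\epsilon_0/16$. Since $R^{1/8}/2\le m\le T^{1/8}$, Lemma \ref{lem:sim} gives
\[
\E[\MV]\le\delta+O\big(J\kappa R^{-c}+\sqrt k\,R^{-1/4}\big).
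\]

For binary groups take $Z=\{0,1\}^k$ and $\delta=0$. For real valued groups let $h=\lfloor R^{c/(k+1)}\rfloor$, and let $Z$ be the centers of the $h^k$ subcubes of side $1/h$. Then $\delta=1/(2h)$ and $JR^{-c}$ are both at most $R^{-c/(k+1)}$. If $k\le\log_2R$, the term $\sqrt k\,R^{-1/4}$ is $O(R^{-c})$. Otherwise $R^{-c/(k+1)}\ge1/2$, and the claim follows from $\MV\le1$.

For swap regret, fix $i$ and $\phi$. Replacing $\tau_t$ by $b_t/n$ changes the average regret by at most $2/n$. The total regret is then a linear function of the real joint histogram of group $i$, with coefficients in $[-1,1]$. Passing to the histogram seen by the response rule changes it by at most $\|Y_i\|_1$. The threshold $a_t/n$ minimizes the expected pinball loss under $P_t$, and $|u_t-a_t|\le m$. So each round of the response rule contributes at most $m/n=1/m$. Hence $\SR\le3/m+\max_i\|Y_i\|_1/T$, and Lemma \ref{lem:sim} finishes the proof.
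\end{proof}

\section{A Lower Bound for a Single Group}\label{sec:single}

For one binary group and $T\ge r$, Theorem \ref{thm:upper} gives error $O(\kappa r^{-c})$. The corresponding term in \eqref{eq:rky} is $O(\kappa/r)$, and the empirical quantile of the group achieves this in hindsight. An online algorithm must lose a power of $r$. The group below is an initial segment of the rounds, so the result can also be read as a bound for threshold calibration at an unknown stopping time.

\begin{theorem}\label{thm:single}
Let $d$ be a positive multiple of $3$, let $r=3^d$, and let $T=2Nr$ for any integer $N\ge1$. There is a distribution over $(2,r)$-smooth sequences with one binary group on which every online algorithm has
\[
\E[\MV]\ge\frac{q_*}{8(d+1)}\,r^{-\log_32}.
\]
\end{theorem}

\begin{proof}
Identify the scores $1/r,2/r,\dots,1$ with the strings $\{0,1,2\}^d$ in lexicographic order. For each binary string $u$ of length less than $d$, draw $\sigma(u)\in\{0,2\}$ uniformly and independently. Map a word $w\in\{0,1\}^d$ to the score whose $j$th digit is $1$ if $w_j=0$, and is $\sigma(w_{<j})$ if $w_j=1$. Different words get different scores.

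The context is the group membership bit, and there are three phases.
\begin{enumerate}
\item Every score appears $N$ times, inside the group.
\item The $s=\binom d{d/3}$ words with exactly $d/3$ zeros are taken in lexicographic order, and the score of each appears $N$ times in a row. One fair coin decides whether this whole phase is inside the group.
\item Every score not used in phase 2 appears $N$ times, outside the group.
\end{enumerate}
Each score appears $2N$ times, so the sequence is $(2,r)$-smooth.

Write $E$ for the excess coverage of the group. Let $\Phi_0$ be $\sum_v|E(v)|$ after phase 1. Condition on phase 2 being inside the group, and let $\Phi_1$ be the same sum after phase 2. The unconditional expectation of $\MV$ is $(\E\Phi_0+\E\Phi_1)/(2T)$.

For a round $t$ of phase 2, let $\iota_t$ be the increase in the positive part of $E(\hat\tau_t)$ if the round is covered, and in its negative part if not. The round changes $\sum_v|E(v)|$ by $2\iota_t-|\one[\tau_t\le\hat\tau_t]-q|$. Since $\Phi_1\ge0$,
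\begin{equation}\label{eq:open}
2\sum_t\iota_t\ge q_*Ns-\Phi_0.
\end{equation}

Call a covered round \emph{preserved} if no later score of phase 2 is larger than its own. Call an uncovered round preserved if no later score of phase 2 is smaller. From a preserved round onwards, $E(\hat\tau_t)$ can move only in the direction in which that round moved it. Hence $\Phi_1\ge\sum_t\iota_t\one[t\text{ is preserved}]$.

Suppose round $t$ belongs to the word $w$. A later word first differs from $w$ at some $j$ with $w_j=0$. Its score is larger if $\sigma(w_{<j})=2$ and smaller otherwise. These $d/3$ values of $\sigma$ affect only later words, so they are independent of everything up to the end of round $t$. Given that history, the round is preserved with probability at least $p=2^{-d/3}$. With \eqref{eq:open} this gives $\E\Phi_1\ge\frac p2(q_*Ns-\E\Phi_0)$, and therefore
\[
\E[\MV]\ge\frac{p\,q_*Ns}{4T}=\frac{q_*\,ps}{8r}.
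\]
The mode of the $\mathrm{Binomial}(d,1/3)$ distribution is $d/3$, so $s\,2^{2d/3}/3^d\ge1/(d+1)$. Thus $ps/r\ge2^{-d}/(d+1)$, and $2^{-d}=r^{-\log_32}$.
\end{proof}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:base}]
Write $a$ and $b$ as strings of $L$ bits, most significant first. Draw $j\in[L]$ uniformly, and then a uniformly random function $h:\{0,1\}^{j-1}\to\{0,1,2,3\}$. Put
\[
\xi'(a)=\one[h(a_{<j})=a_j],\qquad \omega'(b)=\sin\Big(\frac\pi2\big(b_j-h(b_{<j})\big)\Big)\in\{-1,0,1\}.
\]
Condition on $j$. If $a_{<j}\ne b_{<j}$, the two variables are independent and $\omega'(b)$ has mean zero. If $a_{<j}=b_{<j}$, their product is $\xi'(a)(b_j-a_j)$, which has mean $(b_j-a_j)/4$. Only the first bit at which $a$ and $b$ differ contributes, so
\[
\E[\xi'(a)\omega'(b)]=\frac{\sgn(b-a)}{4L}.
\]
Moreover $\xi'(a)\omega'(a)=0$ always.

Let the coordinates of $(\xi,\omega)$ be $d$ independent copies of $(\xi',\frac{4L}{d}\omega')$. Then $K_0(a,a)=0$. By Hoeffding's inequality, a given pair has $|K_0(a,b)-\sgn(b-a)|>1/2$ with probability at most $2e^{-d/(128L^2)}\le2e^{-2.3L}$. There are $4^L$ pairs and $2\cdot4^Le^{-2.3L}<1$, so some outcome works for all of them.
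\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sim}]
Let $Q_t=e_{v_t}e_{b_t}^\top-e_{u_t}P_t^\top$. It is a difference of two probability distributions, so $\|Q_t\|_2^2\le2$. Round $t$ therefore increases $\sum_i\|Y_i\|_2^2$ by at most $2\langle A_t,Q_t\rangle+2(k+1)$.

Condition on the earlier rounds and on $(x_t,\tau_t)$. This fixes $A_t$, $P_t$, $u_t$ and $b_t$, while $v_t$ has law $\mu_t$. By the saddle point property,
\[
\E\langle A_t,Q_t\rangle=\mu_t^\top A_te_{b_t}-e_{u_t}^\top A_tP_t\le\mu_t^\top A_tP_t-\mu_t^\top A_tP_t=0.
\]
So $\E\sum_i\|Y_i\|_2^2\le2(k+1)T$ at the end. Each $Y_i$ has $n(n+1)\le2n^2$ entries, which gives $\|Y_i\|_1\le\sqrt2\,n\|Y_i\|_2$. The lemma follows from Jensen's inequality.
\end{proof}

\end{document}
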